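# Which Signal Families Do Gaussian Block Diagonal Matrices Embed?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The probability that a random block diagonal matrix preserves the norm of a signal depends on the signal, so no single concentration rate governs the embedding of a signal family. In this paper we characterize, up to universal constants, the expected worst-case distortion of an arbitrary bounded family under a Gaussian block diagonal matrix. The blocks may be distinct or repeated, and their number and sizes are unrestricted. The characterization follows from a decomposition theorem for suprema of Gaussian chaos of order two. Every bounded family of quadratic forms splits into a part controlled by chaining and a part dominated pointwise by one squared seminorm, and the best splitting gives the correct order of the expected supremum. For distinct blocks and signals whose block energies match the measurement rates, we identify an explicit dimension that determines the number of measurements needed for a fixed distortion. Finally, we show that any random block diagonal matrix that obeys the Gaussian concentration inequality for every fixed signal embeds every bounded family as well as its Gaussian counterpart, up to a constant factor.

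**Index Terms**

Block diagonal matrices, Stable embeddings, Gaussian chaos, Generic chaining, Concentration of measure

## I. Introduction

Dimensionality reduction and Compressive Sensing rely on operators that preserve the geometry of a whole family of signals. For a dense Gaussian matrix, the number of measurements needed is governed by the Gaussian width of the family [1, 2]. Distributed, streaming and convolutional systems cannot apply a dense matrix. They divide a signal $x\in\mathbb R^{NJ}$ into blocks $x_1,\dots,x_J\in\mathbb R^N$ and measure each block separately:
$$\Phi x=(\Phi_1x_1,\dots,\Phi_Jx_J),\qquad \Phi_j\in\mathbb R^{M_j\times N}.$$
We take the entries of $\Phi_j$ to be independent $\mathcal N(0,1/M_j)$ variables and write $m=\sum_jM_j$. The matrix is *Distinct Block Diagonal* (DBD) if the $\Phi_j$ are independent. It is *Repeated Block Diagonal* (RBD) if they all equal one $M\times N$ matrix.

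Park, Yap, Rozell and Wakin [3] proved that $\|\Phi x\|_2^2$ concentrates around $\|x\|_2^2$ at a rate determined by the diversity of the blocks of $x$. They concluded by asking for embedding theorems for signal families. The obstacle they identified is that different members of a family can have very different concentration rates.

The quantity at issue is the distortion
$$D(Q):=\mathbf E\sup_{x\in Q}\big|\|\Phi x\|_2^2-\|x\|_2^2\big|. \tag{1}$$
When $Q$ consists of the normalized differences of a signal class, a small value of $D(Q)$ means that $\Phi$ is likely to embed that class stably.

In Section III we determine $D(Q)$ up to universal constants for every bounded $Q$ and both matrix types. An RBD matrix with $M=1$ can realize any family of positive semidefinite Gaussian quadratic forms, and adding a multiple of the identity makes any bounded family of forms positive semidefinite. We are therefore led to the general problem of describing suprema of Gaussian chaos of order two [4, Ch. 15]. We show that two mechanisms account for every bound on such a supremum. One is chaining. The other is a deterministic bound by a seminorm that is small on a typical Gaussian vector.

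In Section IV we give an explicit answer for DBD matrices when all signals have the best concentration rate. In Section V we show that the single-signal inequalities of [3] already imply embeddings of Gaussian quality, with no independence assumptions.

## II. Background and Related Work

We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$, and $a\asymp b$ if also $b\lesssim a$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The letter $g$ denotes a standard Gaussian vector, and $w(U):=\mathbf E\sup_{u\in U}|\langle u,g\rangle|$ is the Gaussian width of $U$.

### A. Block Diagonal Matrices as Quadratic Forms

Collect the rows of the distinct matrices $\sqrt{M_j}\,\Phi_j$ into one vector $g$. Then $\|\Phi x\|_2^2=g^TA(x)g$ and $\|x\|_2^2=\operatorname{tr}A(x)$, where
$$A(x)=\bigoplus_{j=1}^J\frac1{M_j}I_{M_j}\otimes x_jx_j^T\ \ \text{(DBD)},\qquad A(x)=\frac1M I_M\otimes\sum_{j=1}^Jx_jx_j^T\ \ \text{(RBD)}.$$
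In this notation, both main theorems of [3] state for Gaussian matrices that
$$P\Big(\big|\|\Phi x\|_2^2-\|x\|_2^2\big|>t\Big)\le2\exp\left(-\min\left\{\frac{t^2}{\kappa^2\|A(x)\|_F^2},\frac{t}{\kappa\|A(x)\|}\right\}\right) \tag{2}$$
with $\kappa=16$. For a unit vector $x$, the diversity measures $\Gamma$ (DBD) and $\Lambda$ (RBD) of [3] equal $\|A(x)\|_F^{-2}$.

For a set $T$ of symmetric matrices, put
$$S(T):=\mathbf E\sup_{A\in T}|g^TAg-\operatorname{tr}A|.$$
Thus $D(Q)=S(\{A(x):x\in Q\})$. The moments of these suprema are comparable [5, Sec. 3.2], so their expectations also describe their typical sizes.

### B. Chaining

We use the majorizing measure theorem and its standard consequence for subgaussian processes.

**Theorem II.1.** [4, Ch. 2] *Let $V$ be a finite subset of a Euclidean space.*

*(a) There are nested partitions $\mathcal A_0=\{V\},\mathcal A_1,\dots$ with $|\mathcal A_s|\le2^{2^s}$ such that the diameters $\Delta_s(v)$ of the cells containing any $v\in V$ satisfy $\sum_s2^{s/2}\Delta_s(v)\lesssim\mathbf E\max_{u\in V}\langle u,g\rangle$.*

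*(b) If a process satisfies $\|X_u-X_v\|_{L_p}\le\sqrt p\,\|u-v\|_2$ for all $u,v\in V$ and $p\ge2$, then $\big\|\max_{u,v}|X_u-X_v|\big\|_{L_2}\lesssim\mathbf E\max_{u\in V}\langle u,g\rangle$.*

The chaining functional suited to (2) is
$$\mathcal C(T):=\inf\ \sup_{B\in T}\ \sum_{s\ge0}\min_{B'\in T_s}\Big(2^{s/2}\|B-B'\|_F+2^s\|B-B'\|\Big).$$
The infimum is over sequences of sets of symmetric matrices with $T_0=\{0\}$ and $|T_s|\le2^{2^s}$.

**Lemma II.1.** [4, 6] *Let $T$ be finite and $X_0=0$. Suppose that*
$$\|X_B-X_{B'}\|_{L_p}\le\kappa\big(\sqrt p\,\|B-B'\|_F+p\|B-B'\|\big)$$
*for all $B,B'\in T\cup\{0\}$ and $p\ge2$. Then $\mathbf E\max_{B\in T}|X_B|\lesssim\kappa\,\mathcal C(T)$.*

This is the usual chaining bound for mixed tails, since the sets $T_s$ can be moved into $T\cup\{0\}$ at the cost of a factor of two. In particular, $S(T)\lesssim\mathcal C(T)$ for every bounded $T$.

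### C. Earlier Work

The main general tool for structured embeddings is the upper bound of Krahmer, Mendelson and Rauhut [7]. It yields restricted isometry results for block diagonal matrices [8, 9], but it cannot be reversed (see Section IV). Gaussian min-max theorems [10, 11] give precise asymptotics for convex problems with a fixed number of blocks.

For general chaos, [4, Ch. 15] contains several upper bounds and some lower bounds of Sudakov type, which do not match. Bednorz and Martynek [12] proved decomposition theorems for sums of independent random functions; see also [4, Ch. 11]. Their pieces need not be quadratic forms, and their remainder is measured by the supremum of another non-Gaussian process. To our knowledge, no two-sided description like Theorem III.1 was known.

Our proof borrows several ideas. The averaging argument in Lemma A.1 follows [12], and the truncation of a chain is modeled on the scalar constructions of [4, Ch. 9]. Lemma A.4 uses a tensorization argument of J. Liu, as presented by van Handel [13]. It also uses couplings with strongly log-concave conditional laws, an idea of Hua, Song and Tudose [14]. The separation argument in Lemma A.5 adapts one of Dadush, Garg, Lovett and Nikolov [15].

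## III. Main Embedding Theorems

### A. Gaussian Quadratic Forms

**Theorem III.1.** *Let $T$ be a bounded set of symmetric $n\times n$ matrices. Then*
$$S(T)\asymp\inf\Big\{\mathcal C\big(\{B(A):A\in T\}\big)+w(U)^2\Big\}, \tag{3}$$
*where the infimum is over all choices of symmetric matrices $B(A)$ and bounded sets $U\subset\mathbb R^n$ such that*
$$\big|y^T(A-B(A))y\big|\le\sup_{u\in U}\langle u,y\rangle^2\qquad\text{for all }A\in T,\ y\in\mathbb R^n. \tag{4}$$
*Suppose that $T$ lies in a linear space of symmetric matrices that is closed under $A\mapsto f(A)$ whenever $f(0)=0$. Then the $B(A)$ may be required to lie in that space.*

*Proof:* See Appendix A.

By the majorizing measure theorem, $w(U)$ is determined up to constants by the Euclidean geometry of $U$. The right side of (3) is therefore a geometric quantity.

Neither term can be omitted. For $T=\{I/n\}$ we have $S(T)\asymp n^{-1/2}$, while the choice $B=0$ forces $w(U)\gtrsim1$. For $T=\{xx^T:\|x\|_1\le1\}$ and large $n$ we have $S(T)\lesssim\log n$. However, $\mathcal C(T)\gtrsim\sqrt n$, because $T$ contains $e^{cn}$ matrices that are $c/\sqrt n$ apart in operator norm.

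The content of the theorem is the lower bound on $S(T)$, which we prove in two steps. We first approximate $T$, within nuclear distance $O(S(T))$, by a set on which chaining is efficient. The remaining forms are indefinite, so their pointwise supremum need not be convex. We then show that their small nuclear norms force this supremum to have a convex majorant of mean $O(S(T))$.

### B. Distinct Block Diagonal (DBD) Matrices

Theorem III.1 applies directly to $D(Q)$. For DBD matrices we can also arrange that every piece of the decomposition is a signal. For $V\subset\mathbb R^{NJ}$, let $w_\Phi(V)$ be the Gaussian width of
$$\Big\{\big(M_j^{-1/2}y_jv_j^T\big)_{j\le J}:\ v\in V,\ y_j\in\mathbb R^{M_j},\ \textstyle\sum_j\|y_j\|_2^2=1\Big\}.$$
Equivalently, $w_\Phi(V)=\mathbf E\sup_{v\in V}\|\Phi v\|_2$.

**Theorem III.2.** *Let $\Phi$ be a Gaussian DBD matrix and let $Q\subset\mathbb R^{NJ}$ be finite. Then*
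$$D(Q)\asymp\inf\Big\{\mathcal C\big(\{A(z(x)):x\in Q\}\big)+w_\Phi(u(Q))^2+w_\Phi(v(Q))^2\Big\},$$
*where the infimum is over all maps $z,u,v:Q\to\mathbb R^{NJ}$ such that*
$$x_jx_j^T=z_jz_j^T+u_ju_j^T-v_jv_j^T\qquad\text{for all }x\in Q,\ j\le J. \tag{5}$$

*Proof:* See Appendix B.

Condition (5) gives $\|\Phi x\|_2^2=\|\Phi z\|_2^2+\|\Phi u\|_2^2-\|\Phi v\|_2^2$. The coarse signals $z$ are handled by (2) and chaining, and the corrections $u,v$ have uniformly small measured energy. Thus every DBD embedding of a finite family has a proof of this form. The constants do not depend on $|Q|$.

### C. Repeated Block Diagonal (RBD) Matrices

**Theorem III.3.** *Let $\Phi$ be a Gaussian RBD matrix and let $Q\subset\mathbb R^{NJ}$ be bounded. Then*
$$D(Q)\asymp\inf\Big\{\mathcal C\big(\{M^{-1}I_M\otimes P(x):x\in Q\}\big)+\frac{w(\mathcal U)^2}{M}\Big\},$$
*where the infimum is over symmetric $N\times N$ matrices $P(x)$ and bounded sets $\mathcal U\subset\mathbb R^{M\times N}$ such that*
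$$\Big|\sum_j\|Yx_j\|_2^2-\operatorname{tr}\big(YP(x)Y^T\big)\Big|\le\sup_{U\in\mathcal U}\langle U,Y\rangle^2\qquad\text{for all }x\in Q,\ Y\in\mathbb R^{M\times N}.$$

*Proof:* Apply Theorem III.1 in the space $\{I_M\otimes P:P=P^T\}$ and rescale the set in (4) by $\sqrt M$. ∎

## IV. Favorable Signal Classes

For a DBD matrix, the best concentration rate $\Gamma=m$ occurs when the energy of each block is proportional to its number of measurements [3]. Call $Q$ *matched* if $\|x_j\|_2^2=M_j/m$ for all $x\in Q$ and all $j$.

Write $\bar x_j=x_j/\|x_j\|_2$, and let $W_1,\dots,W_J$ be independent $N\times N$ standard Gaussian matrices. Define
$$\omega(b):=\mathbf E\sup_{x\in Q}\sum_jb_j\,\bar x_j^TW_j\bar x_j,\qquad d(Q):=1+\sup_{\|b\|_2\le1}\omega(b)^2.$$
So $d(Q)$ measures the largest squared width obtainable by reweighting the blocks, with the sign of each block ignored.

**Theorem IV.1.** *Let $\Phi$ be a Gaussian DBD matrix, let $Q$ be nonempty and matched, and put $d=d(Q)$. Then $D(Q)\gtrsim d/m$. If $d\le m$, then also*
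$$D(Q)\lesssim\sqrt{\frac dm\log\frac{em}d}.$$

*Proof:* See Appendix C.

Distortion $\delta\in(0,1)$ therefore requires $m\gtrsim d/\delta$, and it is achieved when $m\ge C\delta^{-2}\log(2/\delta)\,d$.

For example, take equal $M_j$ and $N\ge2$. Let $x_1$ range over the sphere of radius $J^{-1/2}$, and fix the other blocks on that sphere. Then $d(Q)\asymp N$, while $w(Q)^2\asymp1+N/J$. Every signal in this family concentrates at the dense rate. Nevertheless, when $N\ge J$, a DBD matrix needs on the order of $J$ times as many measurements as a dense one.

The same family with $M_j=1$ and $N=\sqrt J$ has $D(Q)\asymp N/J+J^{-1/2}\asymp J^{-1/2}$. The bound of [7] is of order $\sqrt{N/J}=J^{-1/4}$ here.

## V. Applications

### A. From Concentration to Embedding

The decompositions above are deterministic, so they can be reused for other random matrices.

**Theorem V.1.** *Let $\kappa\ge1$ and let $Q\subset\mathbb R^{NJ}$ be bounded. Let $\Psi$ be a random block diagonal matrix of one of the following types.*

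*(a) Its blocks have sizes $M_j\times N$ and an arbitrary joint distribution, and it satisfies the DBD form of (2) for every fixed $x\in\mathbb R^{NJ}$.*

*(b) It repeats one random $M\times N$ block, and the matrix formed from $N$ repetitions of that block satisfies the RBD form of (2) for every fixed $x\in\mathbb R^{N^2}$.*

*Then*
$$\mathbf E\sup_{x\in Q}\big|\|\Psi x\|_2^2-\|x\|_2^2\big|\lesssim\kappa\,D(Q),$$
*where $D(Q)$ is the distortion of the Gaussian DBD matrix in case (a) and of the Gaussian RBD matrix in case (b).*

*Proof:* See Appendix D.

This answers the question of [3] in terms of its own inequalities. However much the concentration rates vary over $Q$, inequality (2) implies the Gaussian bound on the distortion.

### B. Channel Sensing

Convolution with a random probe, followed by sampling at fixed locations, is an RBD measurement with $M=1$ applied to shifted copies of the impulse response [3]. Theorem III.3 therefore characterizes the distortion of any bounded family of channels under a Gaussian probe.

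For $M=1$, hypothesis (b) of Theorem V.1 is the Hanson–Wright inequality for the probe. It holds for independent, centered, unit-variance subgaussian entries [16]. It also holds for centered isotropic probes with the convex concentration property, whose entries may be dependent [17]. Each such probe performs as well as a Gaussian probe on every bounded family of channels, up to a factor that depends only on its concentration constant.

## VI. Conclusion

We have characterized the distortion of bounded signal families under Gaussian DBD and RBD matrices, and more generally the expected supremum of a Gaussian chaos of order two, up to universal constants. Like the majorizing measure theorem, the characterization is variational, and evaluating it for a particular family can be difficult. We have not derived new restricted isometry bounds for sparse vectors from it. We also do not know whether the remainder in Theorem III.3 can always be written as a difference of two positive semidefinite forms with uniformly small measured energy, as it can for DBD matrices.

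## Appendix A: Proof of Theorem III.1

In Lemmas A.1–A.3, $T$ is finite and $S=S(T)>0$. Let $g'$ be an independent copy of $g$. The vectors $\xi_\pm=(g\pm g')/\sqrt2$ are standard Gaussian, and $2g^TAg'=\xi_+^TA\xi_+-\xi_-^TA\xi_-$. Also $\mathbf E|g^TAg'|\ge(2/\pi)\|A\|_F$. Hence
$$\mathbf E\max_{A\in T}|g^TAg'|\le S,\qquad\max_{A\in T}\|A\|_F\le2S. \tag{6}$$

Put $r_k=2^{1-k}S$ for $k\ge0$. For a matrix $A$ with singular values $\sigma_i$, define
$$\varphi_k(A):=\sum_i\min\{\sigma_i^2/r_k^2,1\}=\min_L\big\{\|A-L\|_F^2/r_k^2+\operatorname{rank}L\big\}.$$
These two formulas give
$$\varphi_k\le4\varphi_{k-1},\qquad\varphi_k(A+B)\le2\varphi_k(A)+2\varphi_k(B),\qquad\varphi_k(A+L)\le\varphi_k(A)+\operatorname{rank}L.$$

**Lemma A.1.** *Put $h_0=1$ and $\pi_0=0$. For $A\in T$ and $k\ge1$ there are integers $h_k(A)\ge1$ and matrices $\pi_k(A)\in T$ such that:*

*(i) $\varphi_k(A-\pi_k(A))\le12h_k(A)$ for all $k\ge0$;*

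*(ii) for each $k$ and $h$, the set $\{\pi_k(A):h_k(A)=h\}$ has at most $e^h$ elements;*

*(iii) $\sum_kr_kh_k(A)\lesssim S$ for every $A\in T$.*

*Proof:* Fix a probability measure $\nu$ on $T$ and a value of $g'$. Apply Theorem II.1(a) to $\{Ag':A\in T\}$ and pull the partitions back to $T$. Let $s(A,k)$ be the least $s$ with $\Delta_s(A)\le2^{s/2}r_k$.

For fixed $k$, take for each $A$ its cell at level $s(A,k)$. These cells partition $T$. Give a cell of level $s$ the weight $2^{-2^{s+1}}$. The weights sum to at most one, so the entropy of this partition under $\nu$ is at most $2\log2\sum_A\nu(A)2^{s(A,k)}$. Restricting the inner sum below to the cell of $A$, we obtain
$$-\sum_A\nu(A)\log\sum_B\nu(B)e^{-\|(A-B)g'\|_2^2/(2r_k^2)}\le2\sum_A\nu(A)2^{s(A,k)}. \tag{7}$$
If $s(A,k)=s+1$, then $r_k<2^{-s/2}\Delta_s(A)$. Therefore
$$\sum_kr_k2^{s(A,k)}\le2r_0+4\sum_s2^{s/2}\Delta_s(A)\lesssim S+\mathbf E_g\max_{B\in T}g^TBg'. \tag{8}$$

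For symmetric $R$ we have
$$\mathbf E\,e^{-\|Rg'\|_2^2/(2r_k^2)}=\det(I+R^2/r_k^2)^{-1/2}\le e^{-\varphi_k(R)/3}.$$
Define $H_k(A,\mu)=-\log\sum_B\mu(B)e^{-\varphi_k(A-B)/3}$. Multiply (7) by $r_k$, sum over $k$, and apply (8). Averaging over $g'$, Jensen's inequality and (6) give
$$\sum_A\nu(A)\sum_kr_kH_k(A,\nu)\lesssim S\qquad\text{for every }\nu.$$
The function $\mu\mapsto\sum_kr_kH_k(A,\mu)$ is convex. It is continuous because $0\le H_k\le n/3$. The minimax theorem now gives one probability measure $\mu$ with $\sum_kr_kH_k(A,\mu)\lesssim S$ for all $A\in T$.

For $k\ge1$, set $h_k(A)=\lceil H_k(A,\mu)\rceil+1$. This gives (iii). If $h_k(A)=h$, the ball $\{B\in T:\varphi_k(A-B)\le3h\}$ has $\mu$-measure at least $e^{1-h}-e^{-h}\ge e^{-h}$.

Among the matrices with $h_k(A)=h$, select a maximal family whose balls are disjoint. It has at most $e^h$ members. Let $\pi_k(A)$ be a member whose ball meets the ball of $A$. This gives (ii), and (i) for $k\ge1$. For $k=0$, (i) follows from (6). ∎

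We now suppress the argument $A$ and write $\ell_k=h_0+\dots+h_k$. Lemma A.1 implies
$$\sum_kr_k\ell_k\lesssim S,\qquad\sum_{i=1}^k\varphi_i(\pi_i-\pi_{i-1})\le\sum_{i=1}^k(24h_i+96h_{i-1})\le120\,\ell_k. \tag{9}$$

**Lemma A.2.** *Let $B_0=0$, and let $B_k$ be a symmetric matrix determined by $\pi_1,\dots,\pi_k$. Suppose that $\|B_k-B_{k-1}\|\lesssim r_k$ and $\|B_k-B_{k-1}\|_F\lesssim r_k\sqrt{\ell_k}$. Then the limits $B(A)=\lim_kB_k$ satisfy $\mathcal C(\{B(A):A\in T\})\lesssim S$.*

*Proof:* By Lemma A.1(ii), at most $2^{\ell-1}e^\ell$ sequences $(h_1,\pi_1,\dots,h_k,\pi_k)$, of any length, have $h_1+\dots+h_k=\ell\ge1$. Including the empty sequence, at most $8^\ell$ have sum at most $\ell$.

Let $T_s$ consist of all $B_k$ for which $h_1+\dots+h_k\le2^s/3$. Then $T_0=\{0\}$ and $|T_s|\le2^{2^s}$. Approximate $B(A)$ by the last term of its own sequence that meets this condition. The increment $B_k-B_{k-1}$ contributes to the error only when $2^s<3\ell_k$. The sum defining $\mathcal C$ is therefore at most a constant times
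$$\sum_k\ \sum_{s:\,2^s<3\ell_k}r_k\big(2^{s/2}\sqrt{\ell_k}+2^s\big)\lesssim\sum_kr_k\ell_k\lesssim S.\qquad∎$$

**Lemma A.3.** *There are symmetric matrices $B(A)$ with $\mathcal C(\{B(A):A\in T\})\lesssim S$ and $\max_{A\in T}\|A-B(A)\|_*\lesssim S$.*

*Proof:* Let $f_k(t)=\max\{-r_k,\min\{t,r_k\}\}$, applied to the eigenvalues of a symmetric matrix. Define
$$B_0=0,\qquad B_k=B_{k-1}+f_k(\pi_k-B_{k-1}),\qquad L_k=\pi_k-B_k.$$
With $a_k=\varphi_k(\pi_k-B_{k-1})$, we have
$$\|B_k-B_{k-1}\|\le r_k,\qquad\|B_k-B_{k-1}\|_F^2=r_k^2a_k,\qquad\operatorname{rank}L_k\le a_k.$$
Since $\pi_k-B_{k-1}=(\pi_k-\pi_{k-1})+L_{k-1}$, we get $a_k\le\varphi_k(\pi_k-\pi_{k-1})+\operatorname{rank}L_{k-1}$. As $L_0=0$, induction and (9) give $a_k\le120\ell_k$. Lemma A.2 now gives the first claim, with $B=\lim_kB_k$.

For the second claim, write
$$A-B=(A-\pi_k)+L_k+(B_k-B).$$
The first term has at most $12h_k$ singular values above $r_k$. The second has rank at most $120\ell_k$, and the third has norm at most $r_k$. Thus $A-B$ has at most $132\ell_k$ singular values above $2r_k$. It has none above $2r_0$. Integrating the counting function of the singular values gives $\|A-B\|_*\lesssim\sum_kr_k\ell_k\lesssim S$. ∎

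In the next two lemmas, $\mathcal R$ is a finite set of symmetric matrices, and
$$F(y):=\max_{R\in\mathcal R}|y^TRy|,\qquad\tau:=S(\mathcal R)+\max_{R\in\mathcal R}\|R\|_*.$$

**Lemma A.4.** *Let $\zeta$ be a centered random vector that takes finitely many values and satisfies $\mathbf Ee^{\langle\theta,\zeta\rangle}\le e^{\|\theta\|_2^2/2}$ for all $\theta$. Then $\mathbf EF(\zeta)\lesssim\tau$.*

*Proof:* Let $\zeta$ take the values $\zeta_i$ with probabilities $p_i>0$. We first show that there is a universal $c>0$ such that, for all vectors $u_i$ and numbers $v_i$,
$$\sum_ip_i\big(c\langle u_i,\zeta_i\rangle+v_i\big)\le\mathbf E\max_i\big(\langle u_i,g\rangle+v_i\big). \tag{10}$$
Put $\bar v=\sum_ip_iv_i$ and fix $\eta>0$. Let $V$ consist of the concatenations $(u_{i_1},\dots,u_{i_t})$ with $\sum_av_{i_a}\ge t(\bar v-\eta)$. Let $\zeta^{(t)}$ and $g^{(t)}$ be concatenations of $t$ independent copies of $\zeta$ and $g$. The law of large numbers gives
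$$\mathbf E\max_{u\in V}\langle u,\zeta^{(t)}\rangle\ge t\sum_ip_i\langle u_i,\zeta_i\rangle-o(t).$$
The definition of $V$ gives
$$\mathbf E\max_{u\in V}\langle u,g^{(t)}\rangle\le t\Big(\mathbf E\max_i(\langle u_i,g\rangle+v_i)-\bar v+\eta\Big).$$
The vector $\zeta^{(t)}$ obeys the same moment generating bound as $\zeta$, so Theorem II.1(b) compares the two left sides. Letting $t\to\infty$ and then $\eta\to0$ proves (10).

By (10), the continuously differentiable function
$$\Theta(u,v)=\mathbf E\log\sum_ie^{\langle u_i,g\rangle+v_i}-\sum_ip_i\big(c\langle u_i,\zeta_i\rangle+v_i\big)$$
is nonnegative. Hence its gradient tends to zero along some sequence of points. Write
$$q_i(g)=\frac{e^{\langle u_i,g\rangle+v_i}}{\sum_le^{\langle u_l,g\rangle+v_l}}.$$
Along that sequence, $\mathbf Eq_i(g)\to p_i$ and $\mathbf E[g\,q_i(g)]\to cp_i\zeta_i$.

Let $\mathbf E_i$ denote expectation under the Gaussian measure reweighted by $q_i/\mathbf Eq_i$. Let $\mu_i$ and $\Sigma_i$ be the mean and covariance of this measure, so that $\mu_i\to c\zeta_i$. Since $\log q_i$ is concave, the Brascamp–Lieb inequality [18] gives $0\preceq\Sigma_i\preceq I$. Now
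$$\mathbf E_i[g^TRg-\operatorname{tr}R]=\mu_i^TR\mu_i+\operatorname{tr}\big(R(\Sigma_i-I)\big),$$
and the last term has modulus at most $\|R\|_*$. Therefore
$$F(\mu_i)\le\mathbf E_i\max_R|g^TRg-\operatorname{tr}R|+\max_R\|R\|_*.$$
Multiply by $\mathbf Eq_i$ and sum over $i$, using $\sum_iq_i=1$. In the limit we obtain $c^2\,\mathbf EF(\zeta)\le\tau$. ∎

**Lemma A.5.** *There is a bounded set $U$ with $w(U)^2\lesssim\tau$ and $F(y)\le\sup_{u\in U}\langle u,y\rangle^2$ for all $y$.*

*Proof:* We may assume $\tau>0$. For $y\in\mathbb R^n$, the function
$$\psi_y(\theta)=e^{-\|\theta\|_2^2/2}\cosh\langle\theta,y\rangle$$
belongs to $C_0(\mathbb R^n)$.

Suppose that a random vector $Y$ takes finitely many values and $\|\mathbf E\psi_Y\|_\infty\le3$. Markov's inequality gives $P(|\langle e,Y\rangle|\ge t)\le6e^{-t^2/2}$ for unit vectors $e$. After multiplication by an independent random sign and a small universal constant, $Y$ satisfies the hypothesis of Lemma A.4. Hence $\mathbf EF(Y)<L$, where $L=C\tau$ and $C$ is a sufficiently large universal constant.

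It follows that the convex hull of $\{\psi_y:F(y)\ge L\}$ misses the open ball of radius $3$ in $C_0(\mathbb R^n)$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ of total variation one with $\int\psi_y\,d\nu\ge3$ whenever $F(y)\ge L$. Since $\psi_y\ge0$, we may replace $\nu$ by the probability measure $|\nu|$.

The set $K=\{y:\int\psi_y\,d\nu\le2\}$ is closed, convex and symmetric, and $F<L$ on $K$. Since $\mathbf E\psi_g(\theta)=1$ for every $\theta$, Markov's inequality gives $P(g\in K)\ge1/2$. The mean and median of a Gaussian seminorm are comparable [5, Sec. 3.1], so the gauge of $K$ satisfies $\mathbf E\|g\|_K\lesssim1$. By homogeneity, $F(y)\le L\|y\|_K^2$. Take $U=\sqrt L\,K^\circ$, where $K^\circ$ is the polar of $K$. ∎

*Proof of Theorem III.1:* If (4) holds, then $|\operatorname{tr}(A-B(A))|\le\mathbf E\sup_{u}\langle u,g\rangle^2$. So the remainders contribute at most $2\mathbf E\sup_u\langle u,g\rangle^2\lesssim w(U)^2$ to $S(T)$. Together with Lemma II.1, this gives the upper bound on $S(T)$.

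For the converse, the case $S(T)=0$ is trivial by (6). Suppose first that $T$ is finite. Take $B(A)$ from Lemma A.3 and put $\mathcal R=\{A-B(A):A\in T\}$. By Lemma II.1,
$$S(\mathcal R)\le S(T)+S(\{B(A):A\in T\})\lesssim S(T).$$
Thus $\tau\lesssim S(T)$, and Lemma A.5 supplies $U$. The construction of $B(A)$ uses only linear combinations, the functions $f_k$ and limits. This proves the last assertion of the theorem.

For bounded $T$, apply the finite case to an $\epsilon$-net $T'\subset T$ in operator norm. Put $B(A)=B(A')$, where $A'\in T'$ is nearest to $A$. The additional remainder is at most $\epsilon\|y\|_2^2$. So (4) holds for $\sqrt2\,(U\cup\{u:\|u\|_2^2=\epsilon\})$, whose squared width is $\lesssim w(U)^2+\epsilon n$. Take $\epsilon=S(T)/n$. ∎

## Appendix B: Proof of Theorem III.2

The upper bound on $D=D(Q)$ follows from Lemma II.1 and the estimate $D(V)\le2\mathbf E\sup_{v\in V}\|\Phi v\|_2^2\lesssim w_\Phi(V)^2$. For the converse, assume $D>0$ and apply Lemma A.1 to $T=\{A(x):x\in Q\}$. Write $[B]_j$ for the diagonal block of $B$, of size $M_jN$, that belongs to $\Phi_j$.

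*Step 1: The coarse signals.* For $R=A(x)-A(x')$, each $[R]_j$ has rank at most $2M_j$, and its largest singular value has multiplicity at least $M_j$. Hence
$$\varphi_k(R)\ge\sum_jM_j\min\{\|[R]_j\|^2/r_k^2,1\}. \tag{11}$$

Fix $A=A(x)$ and let $B_0=0$. For each $j$, put $[B_k]_j=[\pi_k]_j$ as long as $\|[\pi_i-\pi_{i-1}]_j\|\le3r_i$ for all $1\le i\le k$. From the first violation onward, put $[B_k]_j=[B_{k-1}]_j$.

Then $B_k$ is determined by $\pi_1,\dots,\pi_k$, and $\|B_k-B_{k-1}\|\le3r_k$. By (11) and (9),
$$\|B_k-B_{k-1}\|_F^2\le18r_k^2\,\varphi_k(\pi_k-\pi_{k-1})\lesssim r_k^2\ell_k.$$
Each $B_k$ is the matrix of a signal, so the limit has the form $A(z(x))$. Lemma A.2 gives $\mathcal C(\{A(z(x)):x\in Q\})\lesssim D$.

Put $R(x)=A(x)-A(z(x))$. Let $k(j)\ge1$ be the first $k$ with $\|[A-\pi_k]_j\|>r_k$. No violation occurs in block $j$ before step $k(j)$. Thus $[R(x)]_j=0$ if there is no such $k$, and otherwise
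$$\|[R(x)]_j\|\le r_{k(j)-1}+\sum_{i\ge k(j)}3r_i=8r_{k(j)}.$$
By (11), $\sum_{j:k(j)=k}M_j\le12h_k$. Therefore $\|R(x)\|_*\lesssim\sum_kr_kh_k\lesssim D$. As in Appendix A, the set $\mathcal R=\{R(x):x\in Q\}$ has $\tau\lesssim D$.

*Step 2: A reverse Cauchy–Schwarz inequality.* Put $a=x-z$ and $b=x+z$, so that $x_jx_j^T-z_jz_j^T=\frac12(a_jb_j^T+b_ja_j^T)$. Let $X$ be a random element of $Q$, coupled with $\Phi$ in any way, and evaluate $a$ and $b$ at $X$. Set
$$\alpha_j^2=\mathbf E\big[\|\Phi_ja_j\|_2^2\mid X\big],\qquad\beta_j^2=\mathbf E\big[\|\Phi_jb_j\|_2^2\mid X\big].$$
We claim that
$$\mathbf E\sum_j\alpha_j\beta_j\lesssim D. \tag{12}$$

Let $g_1,\dots,g_m\in\mathbb R^N$ be the rows that make up $g$. Randomly permuting the rows within each block changes neither $\alpha_j$ nor $\beta_j$. We may thus assume that $Y_j=\mathbf E[g_ig_i^T\mid X]$ is the same for all rows $i$ of block $j$. Then $\alpha_j^2=a_j^TY_ja_j$ and $\beta_j^2=b_j^TY_jb_j$.

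With independent random signs $\varepsilon_i$, define for each row $i$ of block $j$
$$\zeta_i=\varepsilon_iY_ja_j/\alpha_j,\qquad\zeta_i'=\varepsilon_iY_jb_j/\beta_j,$$
where $0/0=0$. The vectors $\zeta=(\zeta_i)$ and $\zeta'=(\zeta'_i)$ are centered and take finitely many values.

To see that they are subgaussian, fix $\theta=(t_ie_i)_{i\le m}$ with $t_i\ge0$ and unit vectors $e_i$. Put $y_i=\mathbf E[\langle g_i,e_i\rangle^2\mid X]$. The Cauchy–Schwarz inequality gives $|\langle e_i,\zeta_i\rangle|\le\sqrt{y_i}$. With $c_i=\min\{t_i^2/2,1/8\}$, we have
$$\log\cosh(t_i\sqrt{y_i})\le\min\{t_i^2y_i/2,\ t_i\sqrt{y_i}\}\le c_iy_i+2t_i^2.$$
Averaging over the signs and applying the conditional Jensen inequality,
$$\mathbf Ee^{\langle\theta,\zeta\rangle}\le e^{2\|\theta\|_2^2}\,\mathbf Ee^{\sum_ic_i\langle g_i,e_i\rangle^2}=e^{2\|\theta\|_2^2}\prod_i(1-2c_i)^{-1/2}\le e^{3\|\theta\|_2^2}.$$
The same bound holds for $\zeta'$. So Lemma A.4 applies to constant multiples of $\zeta\pm\zeta'$, and polarization gives $\mathbf E|\zeta^TR(X)\zeta'|\lesssim D$. On the other hand,
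$$\zeta^TR(X)\zeta'=\frac12\sum_j\Big(\alpha_j\beta_j+\frac{(a_j^TY_jb_j)^2}{\alpha_j\beta_j}\Big)\ge\frac12\sum_j\alpha_j\beta_j.$$
This proves (12).

*Step 3: Balancing the factors.* For weights $\lambda_j(x)>0$, put
$$E(\lambda)=\mathbf E\max_{x\in Q}\sum_j\Big(\lambda_j(x)\|\Phi_ja_j(x)\|_2^2+\lambda_j(x)^{-1}\|\Phi_jb_j(x)\|_2^2\Big).$$
This is the supremum, over couplings of $X$ with $\Phi$, of $\sum_{x,j}(\lambda_j(x)s_{xj}+t_{xj}/\lambda_j(x))$, where
$$s_{xj}=\mathbf E\big[1_{\{X=x\}}\|\Phi_ja_j(x)\|_2^2\big],\qquad t_{xj}=\mathbf E\big[1_{\{X=x\}}\|\Phi_jb_j(x)\|_2^2\big].$$
The arrays $(s,t)$ form a bounded convex set in finite dimension. For each of them, the infimum over $\lambda$ equals $2\sum_{x,j}\sqrt{s_{xj}t_{xj}}=2\mathbf E\sum_j\alpha_j\beta_j\lesssim D$. This bound extends to the closure of the set by continuity. The expression is convex in $\lambda$ and linear in $(s,t)$, so Sion's minimax theorem gives weights with $E(\lambda)\lesssim D$.

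Finally, set
$$u_j=\tfrac12\big(\lambda_j^{1/2}a_j+\lambda_j^{-1/2}b_j\big),\qquad v_j=\tfrac12\big(\lambda_j^{1/2}a_j-\lambda_j^{-1/2}b_j\big).$$
Then (5) holds, and $\mathbf E\max_x(\|\Phi u\|_2^2+\|\Phi v\|_2^2)=E(\lambda)/2\lesssim D$. ∎

## Appendix C: Proof of Theorem IV.1

By approximation we may take $Q$ finite. Write $D=D(Q)$ and $G_j=\sqrt{M_j}\,\Phi_j$, so that
$$mD=\mathbf E\max_{x\in Q}\Big|\sum_j\big(\|G_j\bar x_j\|_2^2-M_j\big)\Big|.$$
For unit vectors $e,e'$ we will use
$$\min_\pm\|e\pm e'\|_2\le\|ee^T-e'e'^T\|_F\le\sqrt2\,\|e-e'\|_2. \tag{13}$$

*Lower bound.* By (6), $2D\ge m^{-1/2}$, so $mD\ge1/2$. Apply Lemma A.1 at an index $k\ge1$ with $1/(4m)<r_k\le1/(2m)$. Then $h_k\lesssim mD$, so $\pi_k$ divides $Q$ into at most $e^{CmD}$ cells.

Fix a cell $Q^\circ$ with center $x^\circ$. Changing the signs of signal blocks affects neither $D$ nor $\omega$. For $x\in Q^\circ$ we may therefore write $\bar x_j=c_j\bar x_j^\circ+v_j$, where $c_j\ge0$ and $v_j\perp\bar x_j^\circ$. By (11) and Lemma A.1(i),
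$$\sum_jM_j\|v_j\|_2^2\lesssim mD.$$
Condition on the restriction of each $G_j$ to the orthogonal complement of $\bar x_j^\circ$. The conditional mean of $\|G_j\bar x_j\|_2^2-M_j$ is $\|G_jv_j\|_2^2-M_j\|v_j\|_2^2$. Jensen's inequality thus gives
$$\mathbf E\max_{Q^\circ}\sum_j\|G_jv_j\|_2^2\lesssim mD.$$

Let $\|b\|_2\le1$, and let $\gamma_j$ be the first row of $G_j$. By (13) and the Sudakov–Fernique inequality,
$$\mathbf E\max_{Q^\circ}\sum_jb_j\bar x_j^TW_j\bar x_j\le\sqrt2\,\mathbf E\max_{Q^\circ}\sum_jb_j\big(\langle\gamma_j,v_j\rangle-(1-c_j)\langle\gamma_j,\bar x_j^\circ\rangle\big)\lesssim\sqrt{mD}.$$
The last step uses the Cauchy–Schwarz inequality and $1-c_j\le\|v_j\|_2$.

The maximum over each cell is a $1$-Lipschitz function of $(W_j)$. By Gaussian concentration, maximizing over all cells adds at most $C\sqrt{mD}$ to the expectation. Hence $d\lesssim mD$.

*Upper bound.* For each row $g_i$ of $G_j$, put $\eta_i(x)=|\langle g_i,\bar x_j\rangle|$. The law of $\eta_i(x)$ does not depend on $x$. For any $1$-Lipschitz function $f$ and any $y\in\mathbb R^m$,
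$$\mathbf E\max_x\Big|\sum_iy_i\big(f(\eta_i(x))-\mathbf Ef(\eta_i(x))\big)\Big|\lesssim\sqrt d\,\|y\|_2. \tag{14}$$
Indeed, the differences $f(\eta_i(x))-f(\eta_i(x'))$ are independent and centered. They are bounded in modulus by $|\langle g_i,\bar x_j\pm\bar x_j'\rangle|$ for either sign. By (13), Theorem II.1(b) bounds the oscillation of the process by $C\omega(b)$, where $b_j^2$ is the sum of $y_i^2$ over block $j$. A fixed base point contributes $O(\|y\|_2)$. This proves (14).

Let $k=\lceil d\rceil$ and $L=\log(em/d)$. Let $Z^2$ be the maximum over $x$ of the sum of the $k$ largest numbers $\eta_i(x)^2$. For a fixed $k$-sparse unit vector $y$, the variable $\max_x\sum_iy_i\eta_i(x)$ is $1$-Lipschitz in $g$. By (14), its mean is $O(\sqrt k)$. Taking a $1/2$-net on each support, with at most $\binom mk5^k$ points in total, gives $\mathbf EZ\le C_0\sqrt{kL}$.

Set $K=(C_0+2)\sqrt L$. Since $Z$ is also $1$-Lipschitz, $P(Z>K\sqrt k+t)\le e^{-2kL-t^2/2}$ for $t\ge0$. Every $\eta_i^2$ outside the largest $k$ is at most $Z^2/k$. Therefore
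$$\mathbf E\max_x\sum_i(\eta_i^2-K^2)_+\le\mathbf EZ^2+\frac mk\mathbf E(Z^2-kK^2)_+\lesssim dL+m\sqrt L\,e^{-2L}\lesssim dL.$$
The same bound holds for $\sum_i\mathbf E(\eta_i^2-K^2)_+$.

The remaining part $\min\{\eta_i^2,K^2\}$ is a $2K$-Lipschitz function of $\eta_i$. By (14) with $y=(1,\dots,1)$, it contributes $O(K\sqrt{dm})$. Since $dL\le m$, we conclude that $mD\lesssim\sqrt{dmL}$. ∎

## Appendix D: Proof of Theorem V.1

We may take $Q$ finite. Let $\Psi_l$, of size $M_l\times N$, denote the $J$ blocks in case (a) or the single block in case (b). Let $O_l$ be Haar orthogonal $M_l\times M_l$ matrices, independent of each other and of $\Psi$. Put $\zeta=(\sqrt{M_l}\,O_l\Psi_l)_l$. Then $\|\Psi x\|_2^2=\zeta^TA(x)\zeta$, and (2) gives
$$\|\zeta^TA\zeta-\operatorname{tr}A\|_{L_p}\lesssim\kappa\big(\sqrt p\,\|A\|_F+p\|A\|\big) \tag{15}$$
for $A=\bigoplus_lM_l^{-1}I_{M_l}\otimes P_l$. Here each $P_l$ is any positive semidefinite matrix, of rank at most one in case (a).

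*The coarse part.* Use the decomposition of Theorem III.2 in case (a) and that of Theorem III.3 in case (b). The positive and negative parts of a coarse matrix, or of a difference of two of them, have the form covered by (15). By Lemma II.1, the coarse part contributes $O(\kappa D(Q))$.

*The remainder.* Let $\theta=(\theta_l)$ with $\theta_l\in\mathbb R^{M_l\times N}$ and $\|\theta\|_2=1$. In case (a), assume that each $\theta_l$ has rank at most one. We claim that
$$\|\langle\theta,\zeta\rangle\|_{L_p}\lesssim\sqrt{\kappa p}\qquad(p\ge2). \tag{16}$$
Split the singular value decomposition as $\theta_l=\theta_l'+\theta_l''$, where $\theta'_l$ contains the singular values above $\sqrt{M_l/p}$.

Let $\Pi_l$ project onto the row space of $\theta_l'$. Then $A'=\bigoplus_lI_{M_l}\otimes\Pi_l$ is a projection of rank at most $p$, and $\langle\theta',\zeta\rangle^2\le\zeta^TA'\zeta$. By (15), the right side has $L_p$ norm $O(\kappa p)$.

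For the other piece, we use that $\sqrt{M_l}\,O_l$ is a subgaussian vector with a universal constant. Indeed, in the polar decomposition $G=O|G|$ of an $M_l\times M_l$ standard Gaussian matrix, $\mathbf E[G\mid O]=c_l\sqrt{M_l}\,O$ with $c_l\gtrsim1$, so Jensen's inequality applies. Given $\Psi$, the variable $\langle\theta'',\zeta\rangle$ is therefore subgaussian with variance parameter $O(\zeta^TA''\zeta)$, where
$$A''=\bigoplus_lM_l^{-1}I_{M_l}\otimes\theta_l''^{\,T}\theta_l''.$$
We have $\operatorname{tr}A''\le1$, $\|A''\|\le1/p$ and $\|A''\|_F^2\le1/p$. So (15) gives $\|\zeta^TA''\zeta\|_{L_p}\lesssim\kappa$. This proves (16).

In case (b), (16) and Theorem II.1(b) give $\mathbf E\sup_{U\in\mathcal U}\langle U,\zeta\rangle^2\lesssim\kappa\,w(\mathcal U)^2$. The remainder forms, evaluated at $\zeta$, therefore have expected supremum $O(\kappa D(Q))$.

In case (a), a difference of two points of the set defining $w_\Phi$ has blocks of rank at most two. It is thus a sum of two orthogonal elements covered by (16). Theorem II.1(b) gives $\mathbf E\max_x\|\Psi u(x)\|_2^2\lesssim\kappa\,w_\Phi(u(Q))^2$, and likewise for $v$.

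In both cases the traces of the remainders are $O(D(Q))$, as in the Gaussian case. Adding the contributions completes the proof. ∎
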